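\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\bn}{{\boldsymbol\nu}}
\newcommand{\Sn}{\mathbb{S}_n}

\title{Frequency Ordering on Coxeter Permutahedra:\\
Cells, Special Representations, and Signed Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal on a Cayley graph can be decomposed by symmetry type or by Laplacian frequency. For the permutahedron, Chen, DeJong, Halverson, and Shuman conjectured that the lowest frequency of a symmetry type is strictly monotone in the dominance order. They also proposed to carry their analysis to other reflection groups and to diagram algebras. We find the order that takes the place of dominance there. For every finite Coxeter group and all positive edge weights, lowest frequencies are strictly monotone in the Kazhdan--Lusztig order on two-sided cells. Each family of representations has a unique smoothest member, which for a Weyl group is Lusztig's special representation. The ordering extends to flags over finite fields and to every semisimple algebra with a positive basis. For the hyperoctahedral groups and the complex reflection groups $G(r,1,n)$, we determine all comparisons: one type is smoother than another for all weights if and only if it dominates the other once the rows of its diagrams are interlaced. For signed permutations, this is the closure order on the exotic nilpotent cone.
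\end{abstract}

\section{Introduction}\label{Se:intro}

The tallies of a ranked election form a function on the symmetric group $\Sn$. The natural graph under this function is the permutahedron, the Cayley graph generated by the adjacent transpositions. Representation theory splits such a signal by symmetry type, and graph signal processing splits it by Laplacian eigenvalue. Chen, DeJong, Halverson, and Shuman \cite{CDHS} build frames that respect both decompositions, and they make the transform affordable by keeping only a few symmetry types. To justify such a truncation, one has to know which types contain smooth signals.

For an irreducible representation $\chi$, let $\tl_\chi$ be the smallest eigenvalue of the Laplacian on $\chi$. We call it the \emph{lowest frequency} of $\chi$, and we say that $\chi$ is \emph{smoother} than $\chi'$ if $\tl_\chi<\tl_{\chi'}$. Conjecture~1 of \cite{CDHS} states that on the permutahedron, a shape is smoother than every shape that it strictly dominates. The last section of \cite{CDHS} proposes the same style of analysis for Weyl groups, complex reflection groups, finite general linear groups, and the Brauer, rook monoid, and partition algebras.

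The conjecture for $\Sn$ follows from earlier theorems on spin chains (Sec.~\ref{Se:related}). Those proofs rest on Young's rule, and they do not suggest what the statement should be for a group such as $E_8$. We look for an order on symmetry types that (i) is defined without computing eigenvalues, (ii) predicts smoothness for every choice of edge weights, and (iii) makes sense for all of these structures.

We make three contributions. First, we prove an ordering theorem for every semisimple algebra with a positive basis (Thm.~\ref{Th:cells}). For finite Coxeter groups and their Hecke algebras, it identifies the order as the Kazhdan--Lusztig order and the smoothest types as the special representations (Thm.~\ref{Th:coxeter}). Second, for signed and colored rankings we find every comparison that holds for all weights, including those that cells do not detect (Thm.~\ref{Th:colored}). Third, we derive consequences for spectral gaps, for bases of low-frequency signals, and for the sign patterns of the smoothest signals (Sec.~\ref{Se:interpretation}).

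\section{Example Domains}\label{Se:examples}

\subsection{Rankings}
On the permutahedron with $n=10$, the shapes $[9,1]$, $[8,2]$, $[7,3]$, and $[8,1,1]$ have lowest frequencies $0.0979$, $0.2047$, $0.3227$, and $0.4799$ \cite{CDHS}. The first three form a chain in dominance order. The last two are incomparable, and Thm.~\ref{Th:colored} shows that other edge weights reverse them.

\subsection{Polygons}
The Cayley graph of the dihedral group of order $2m$, $m\ge3$, is a polygon whose edge weights alternate between $a$ and $b$. The trivial and sign representations have frequencies $0$ and $2a+2b$. The two-dimensional representations have lowest frequencies
\[
a+b-\sqrt{a^2+b^2+2ab\cos(2\pi j/m)},\qquad 1\le j<m/2 .
\]
For even $m$ there are two more representations, with frequencies $2a$ and $2b$. All types other than the trivial and sign representations form a single Kazhdan--Lusztig family. The order inside this family can depend on the weights, but its smoothest member is always the one with $j=1$.

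\subsection{Signed Rankings}
In a signed ranking, each candidate also carries a mark $+$ or $-$. Two signed rankings are adjacent if they differ by a swap in positions $i,i+1$ (weight $w_i$) or by the mark in the first position (weight $w_0$). The symmetry types are pairs of partitions $(\alpha,\beta)$ of total size $n$. For $n=2$ they are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
$(\alpha,\beta)$ & $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ & lowest frequency\\
\midrule
$([2],\emptyset)$ & $(2,0,0,0)$ & $0$\\
$([1],[1])$ & $(1,1,0,0)$ & $w_0+w_1-\sqrt{w_0^2+w_1^2}$\\
$(\emptyset,[2])$ & $(0,2,0,0)$ & $2w_0$\\
$([1,1],\emptyset)$ & $(1,0,1,0)$ & $2w_1$\\
$(\emptyset,[1,1])$ & $(0,1,0,1)$ & $2w_0+2w_1$\\
\bottomrule
\end{tabular}
\end{center}
The comparisons that hold for all weights are exactly the dominance relations in the middle column.

\section{Related Work}\label{Se:related}

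\subsection{Ordering of Energy Levels}
The permutahedron Laplacian is the Hamiltonian of an open ferromagnetic Heisenberg chain. Lieb and Mattis \cite{LM} used the Perron--Frobenius theorem to order energy levels by Young diagrams, and Hakobyan \cite{Hak} proved strict dominance ordering for open antiferromagnetic $SU(N)$ chains. Tensoring with the sign representation turns the antiferromagnet into the ferromagnet and reverses dominance, so this gives Conjecture~1 of \cite{CDHS}. Decamp, Gong, Loh, and Miniatura \cite{DGLM} state the ferromagnetic ordering in the language of Schreier graphs. For two-row shapes, Nachtergaele, Spitzer, and Starr \cite{NSS} prove it with the Temperley--Lieb basis and an induction on the length of the chain; see also \cite{FN}.

\emph{Does the choice of generators matter?} It does. For an arbitrary weighted set of transpositions, no nontrivial shape is smoother than $[n-1,1]$ \cite{CLR}, but dominance ordering already fails for the star \cite{AK}. Alon \cite{Alon} shows that one shape can be compared with another up to a weight-independent factor exactly when it dominates the other. For a general finite Coxeter group with its simple reflections, Kassabov \cite[Thm.~6.1]{Kas} shows that the reflection representation attains the spectral gap. Weighted Laplacians of this kind are studied in \cite{IP}.

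\subsection{Positive Bases}
Edelman and White \cite{EW} used Kazhdan--Lusztig representations to find integer eigenvalues of the permutahedron. Kildetoft and Mazorchuk \cite{KM} apply the Perron--Frobenius theorem to a single left cell of a positively based algebra. They show that it singles out one irreducible constituent, and that for a Weyl group this constituent is special in the sense of Lusztig; see also \cite{Lus}. Our Prop.~\ref{Pr:special} is a variant of their result. The new step in Sec.~\ref{Se:cells} is the comparison of different cells.

\section{Frequency Ordering by Cells}\label{Se:cells}

\subsection{Preliminaries: Cells and Families}

Let $A$ be a finite-dimensional real algebra whose complexification is semisimple, so that $A_{\mathbb C}\cong\bigoplus_\chi\End(V_\chi)$.

\begin{definition}
A \emph{positive basis} of $A$ is a basis $\{b_x\}$ that contains $1$ and has nonnegative structure constants. An element of $A$ is \emph{nonnegative} if its coordinates are, and $b_x$ \emph{occurs} in it if the $x$ coordinate is nonzero. A nonnegative element $X$ is \emph{generating} if every $b_x$ occurs in some power $X^i$, $i\ge0$.
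\end{definition}

Write $z\le y$ if $b_z$ occurs in $b_ub_yb_v$ for some $u,v$. Products of nonnegative elements involve no cancellation, so this relation is a preorder. Its equivalence classes are the \emph{(two-sided) cells}, and they are partially ordered by $\le$. For a cell $c$, the spans $I_c$ of $\{b_z: z\le c\}$ and $I_{<c}$ of $\{b_z:z<c\}$ are two-sided ideals. The quotient $M_c=I_c/I_{<c}$ has a basis indexed by $c$. Ideals of $A_{\mathbb C}$ are sums of matrix blocks, so
\begin{equation}\label{Eq:family}
(M_c)_{\mathbb C}\cong\bigoplus_{\chi\in\mathcal F_c}\End(V_\chi)
\end{equation}
for a set $\mathcal F_c$ of irreducible representations, called the \emph{family} of $c$. A linear extension of the order on cells filters $A$ by ideals with successive quotients $M_c$. Hence the families partition the irreducible representations, and $I_c$ consists of the blocks in the families of the cells $\le c$. In particular,
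\begin{equation}\label{Eq:vanish}
b_y\text{ acts as zero on every member of }\mathcal F_c\text{ unless }y\ge c .
\end{equation}

Fix a generating element $X$. Let $\rho_\chi$ be the largest real part of an eigenvalue of $X$ on $V_\chi$, and put $\rho_c=\max_{\chi\in\mathcal F_c}\rho_\chi$. We let $X$ act on both sides at once:
\[
T:A\to A,\qquad T(a)=Xa+aX .
\]
The matrix of $T$ is nonnegative. Since $T^N(b_y)=\sum_i\binom Ni X^ib_yX^{N-i}$ and $X$ is generating,
\begin{equation}\label{Eq:reach}
z\le y\iff b_z\text{ occurs in }T^N(b_y)\text{ for some }N\ge0 .
\end{equation}
Thus the cells are the strongly connected components of the directed graph of $T$, and $T$ acts on each $M_c$ by an irreducible nonnegative matrix.

\begin{proposition}\label{Pr:special}
Exactly one $\chi_c\in\mathcal F_c$ has $\rho_{\chi_c}=\rho_c$, and it does not depend on $X$. The number $\rho_c$ is a simple eigenvalue of $X$ on $V_{\chi_c}$. Under \eqref{Eq:family}, its spectral projection $e_c$ is the image of an element
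\[
\xi_c=\sum_{y\in c}\xi_c(y)\,b_y\qquad\text{with all }\xi_c(y)>0 .
\]
\end{proposition}

\begin{proof}
By \eqref{Eq:family}, the eigenvalues of $T$ on $M_c$, with algebraic multiplicity, are the sums $\theta+\theta'$ over ordered pairs of eigenvalues of $X$ on one and the same $V_\chi$, $\chi\in\mathcal F_c$. By the Perron--Frobenius theorem, just one of these sums has maximal real part. It is real and simple, and it has an eigenvector $\xi$ with positive coordinates. So just one eigenvalue of $X$ in the whole family has real part $\rho_c$, and that eigenvalue is real and simple. This defines $\chi_c$ and the rank one projection $e_c$.

Since $T(e_c)=2\rho_ce_c$, we have $\xi=te_c$ for some $t\ne0$. Then $t\xi=\xi^2$ has nonnegative coordinates in $M_c$, so $t>0$. We take $\xi_c=\xi/t$.

Finally, the generating elements form a convex set, and each $\rho_\chi$ is continuous in $X$. The unique maximizer $\chi_c$ is locally constant on this set, and hence constant.
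\end{proof}

\subsection{Comparison of Cells}

The projection $e_c$ gives a linear functional on the whole algebra,
\[
\phi_c(a)=\tr_{V_{\chi_c}}(e_c\,a),\qquad a\in A .
\]
It satisfies
\begin{equation}\label{Eq:phi}
e_c\,a\,e_c=\phi_c(a)\,e_c,\qquad \phi_c(T(a))=2\rho_c\,\phi_c(a),\qquad \phi_c(\xi_c)=1 .
\end{equation}
When $X$ is self-adjoint, $\phi_c(a)=\langle\psi,a\psi\rangle$ for the top unit eigenvector $\psi$ of $X$ in $V_{\chi_c}$. This one vector detects all the cells above $c$.

\begin{proposition}\label{Pr:positive}
If $y\ge c$, then $\phi_c(b_y)>0$. Otherwise $\phi_c(b_y)=0$.
\end{proposition}

\begin{proof}
The second statement follows from \eqref{Eq:vanish}. For any $y$, the element $\xi_cb_y\xi_c$ is nonnegative, and it equals $\phi_c(b_y)\xi_c$ in $M_c$. Hence $\phi_c(b_y)\ge0$.

Suppose that $y\ge c$ and $\phi_c(b_y)=0$. Then $\phi_c(T^N(b_y))=0$ for all $N$, by \eqref{Eq:phi}. Since $\phi_c$ is nonnegative on the basis, \eqref{Eq:reach} gives $\phi_c(b_z)=0$ for all $z\le y$. This includes every $z\in c$ and contradicts $\phi_c(\xi_c)=1$.
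\end{proof}

\begin{theorem}\label{Th:cells}
Let $c\ne c'$ be cells. If $c<c'$, then $\rho_c>\rho_{c'}$ for every generating element $X$. Otherwise, $\rho_c<\rho_{c'}$ for some generating element.
\end{theorem}

\begin{proof}
Let $c<c'$. Since $\xi_{c'}$ is an eigenvector of $T$ in the quotient $M_{c'}$, we have in $A$
\[
T(\xi_{c'})=2\rho_{c'}\,\xi_{c'}+\zeta ,
\]
where $\zeta$ is a nonnegative element of $I_{<c'}$. Applying $\phi_c$ gives
\begin{equation}\label{Eq:gap}
2(\rho_c-\rho_{c'})\,\phi_c(\xi_{c'})=\phi_c(\zeta).
\end{equation}
By Prop.~\ref{Pr:positive}, $\phi_c(\xi_{c'})>0$. By \eqref{Eq:reach}, the directed graph of $T$ has a path from $c'$ to $c$. Let $z$ be its first vertex outside $c'$, so that $z\ge c$. All coordinates of $\xi_{c'}$ in $c'$ are positive, so $b_z$ occurs in $\zeta$. Prop.~\ref{Pr:positive} now gives $\phi_c(\zeta)>0$, and \eqref{Eq:gap} gives $\rho_c>\rho_{c'}$.

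Now suppose that $c\not\le c'$, and let $Y=\sum_{y\in c'}b_y$. By \eqref{Eq:vanish}, $Y$ acts as zero on the members of $\mathcal F_c$. On $M_{c'}$, left multiplication by $Y$ is entrywise at least a positive multiple of left multiplication by the nonzero idempotent $\xi_{c'}$. Both matrices are nonnegative, so $Y$ has a positive eigenvalue on some member of $\mathcal F_{c'}$. For any generating $X$ and small $\varepsilon>0$, the generating element $Y+\varepsilon X$ therefore has $\rho_c<\rho_{c'}$.
\end{proof}

\subsection{Coxeter Groups and Hecke Algebras}

Let $(W,S)$ be a finite Coxeter system with length function $\ell$ and longest element $w_\circ$. For $q>0$, the Hecke algebra $\mathcal H_q$ has a basis $\{H_x\}_{x\in W}$ with $H_s^2=(q-1)H_s+q$ for $s\in S$, and $H_xH_y=H_{xy}$ when lengths add. At $q=1$ it is $\mathbb R[W]$. The involution $H_x^*=H_{x^{-1}}$ and the inner product $\langle H_x,H_y\rangle=q^{\ell(x)}\delta_{xy}$ make its complexification a finite-dimensional $C^*$-algebra, which is semisimple.

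We use the Kazhdan--Lusztig basis \cite{KL} in the normalization
\[
b_x=\sum_{y}P_{y,x}(q)\,H_y ,
\]
where the $P_{y,x}$ are the Kazhdan--Lusztig polynomials. We have $b_s=1+H_s$ and $b_x^*=b_{x^{-1}}$, and $b_x$ occurs in $b_{s_1}\cdots b_{s_k}$ for any reduced word $x=s_1\cdots s_k$. Elias and Williamson \cite{EWi} proved that the $P_{y,x}$ have nonnegative coefficients, and that the structure constants of this basis are Laurent polynomials in $q^{1/2}$ with nonnegative coefficients. So $\{b_x\}$ is a positive basis for every $q>0$, and its cells are the two-sided Kazhdan--Lusztig cells. In this convention the least cell is $\{w_\circ\}$, whose family is the trivial representation $\iota:H_s\mapsto q$.

\begin{definition}
An \emph{admissible Laplacian} is an element
\[
\Lap=\sum_{x\in W}a_x\bigl(\iota(b_x)-b_x\bigr),\qquad a_x=a_{x^{-1}}\ge0,\qquad a_s>0\text{ for all }s\in S .
\]
\end{definition}

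The main example is $\Lap=\sum_{s\in S}a_s(q-H_s)$. At $q=1$ it is the weighted Laplacian of the Cayley graph of $(W,S)$, the Coxeter permutahedron. At a prime power $q$, it is the Laplacian of the chamber graph of a split group over $\mathbb F_q$ with Weyl group $W$. For $GL_n(\mathbb F_q)$, the vertices of that graph are the complete flags, and two flags are adjacent when they differ in one subspace. The same element also governs the Metropolis chain for the Mallows model \cite{DR}.

\begin{theorem}\label{Th:coxeter}
Let $(W,S)$ be a finite Coxeter system, let $q>0$, and let $\Lap$ be an admissible Laplacian.
\begin{enumerate}
\item[(a)] Each family $\mathcal F_c$ has a unique smoothest member $\chi_c$. It does not depend on the weights, and its lowest frequency is a simple eigenvalue of $\Lap$ on $V_{\chi_c}$. If $W$ is a Weyl group and $q=1$, then $\chi_c$ is Lusztig's special representation in the family.
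\item[(b)] If $c<c'$, then $\chi_c$ is smoother than every member of $\mathcal F_{c'}$.
\item[(c)] If $c\not\le c'$, then $\chi_{c'}$ is smoother than $\chi_c$ for some admissible Laplacian.
\end{enumerate}
\end{theorem}

\begin{proof}
The element $X=\sum_xa_xb_x$ is generating and self-adjoint, and $\tl_\chi=\iota(X)-\rho_\chi$. So Prop.~\ref{Pr:special} gives the first two sentences of (a), and Thm.~\ref{Th:cells} gives (b).

For the last sentence of (a), take all $a_x=1$. The left module $M_c$ is filtered by left cell modules, so $\chi_c$ is the constituent of a left cell module that carries the Perron--Frobenius eigenvalue of $\sum_xb_x$. For a Weyl group, this constituent is the special representation \cite{KM}.

For (c), every ideal of a finite-dimensional $C^*$-algebra is self-adjoint, so every cell is closed under inversion. The element $\sum_{y\in c'}b_y+\varepsilon\sum_{s\in S}b_s$ from the proof of Thm.~\ref{Th:cells} therefore has admissible weights.
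\end{proof}

\begin{remark}
For a Weyl group, the order on families corresponds under the Springer correspondence to the closure order on special unipotent classes \cite{Geck}. Part (b) thus says that the larger of two comparable special classes has the smoother Springer representation. For $\Sn$, every class is special and the closure order is dominance.
\end{remark}

\section{The Complete Frequency Order for Colored Rankings}\label{Se:colored}

Thm.~\ref{Th:coxeter} does not compare two nonspecial types, and its converse (c) puts weights on basis elements other than the $b_s$. In this section we remove both limitations for signed rankings and, more generally, for rankings in which each candidate carries one of $r$ marks.

\subsection{Preliminaries: Interlaced Shapes and Words}

The group $G(r,1,n)=\mathbb Z_r\wr\Sn$ is generated by the adjacent transpositions $s_1,\dots,s_{n-1}$ and a copy of $\mathbb Z_r$ acting in the first position. Number the characters of $\mathbb Z_r$ from $1$ to $r$ in any way, and call them \emph{colors}. Let $E_1,\dots,E_r$ be the corresponding idempotents in the group algebra of this copy of $\mathbb Z_r$. We consider
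\begin{equation}\label{Eq:colored}
\Lap=\sum_{c=1}^r\epsilon_cE_c+\sum_{i=1}^{n-1}w_i(1-s_i),\qquad \epsilon_1<\dots<\epsilon_r,\quad w_i>0 .
\end{equation}
Up to an additive constant, $r=1$ gives the weighted permutahedra. Likewise, $r=2$ gives the graphs of signed rankings in Sec.~\ref{Se:examples}, with the trivial character first and $\epsilon_2-\epsilon_1=2w_0$.

The irreducible representations $V_\bg$ are indexed by tuples $\bg=(\gamma^{(1)},\dots,\gamma^{(r)})$ of partitions of total size $n$, one for each color. The \emph{interlaced sequence} of $\bg$ is
\[
(\hat\gamma_1,\hat\gamma_2,\dots)=(\gamma^{(1)}_1,\dots,\gamma^{(r)}_1,\gamma^{(1)}_2,\dots,\gamma^{(r)}_2,\dots).
\]
We write $\bn\trianglerighteq\bg$ if $\hat\nu_1+\dots+\hat\nu_k\ge\hat\gamma_1+\dots+\hat\gamma_k$ for all $k$.

\begin{theorem}\label{Th:colored}
Let $\bn\ne\bg$. If $\bn\trianglerighteq\bg$, then $\tl_\bn<\tl_\bg$ for every operator \eqref{Eq:colored}. Otherwise, $\tl_\bn>\tl_\bg$ for some operator \eqref{Eq:colored}.
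\end{theorem}

The proof has three steps. We first express $\tl_\bg$ as a Perron--Frobenius eigenvalue. We then compare shapes that differ in two columns, and finally show that these comparisons generate the order.

Give each column of each $\gamma^{(c)}$ its own letter, of color $c$. Let $M_\bg$ have as an orthonormal basis the words of length $n$ in which each letter appears as many times as its column has boxes. Let $\mathbb Z_r^n$ act on a word through the colors of its letters, and let $\Sn$ act by permuting positions, twisted by the sign character. Order the letters, and multiply each basis word by $-1$ raised to its number of inversions. In the new basis:
\begin{itemize}
\item $s_i$ swaps the letters in positions $i,i+1$ if they differ, and multiplies the word by $-1$ if they are equal;
\item $E_c$ fixes a word if its first letter has color $c$, and annihilates it otherwise.
\end{itemize}
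Consequently the operator
\begin{equation}\label{Eq:B}
B=1+\sum_iw_i(1+s_i)+\sum_c(\epsilon_r-\epsilon_c)E_c=\Bigl(1+\epsilon_r+2\sum_iw_i\Bigr)-\Lap
\end{equation}
acts on $M_\bg$ by a symmetric, nonnegative, irreducible matrix with positive diagonal. The next lemma is the argument of Lieb and Mattis \cite{LM,Hak}, with colors added.

\begin{lemma}\label{Le:words}
The smallest eigenvalue of $\Lap$ on $M_\bg$ is $\tl_\bg$.
\end{lemma}

\begin{proof}
The module $M_\bg$ is induced from the column group with its sign character. By Young's rule \cite[Sec.~2.11]{Sagan}, each constituent $V_\bn$ satisfies $\nu^{(c)}\trianglelefteq\gamma^{(c)}$ for all $c$.

Read the rows of $\gamma^{(1)},\dots,\gamma^{(r)}$ one after another, recording the letter of each box. Let $v$ be the sum of all rearrangements of this word within rows. The letters in a row are distinct and have one color, so $v$ is fixed by the row group and is an eigenvector of $\mathbb Z_r^n$. By Young's rule again, each constituent $V_\bn$ of the submodule generated by $v$ satisfies $\nu^{(c)}\trianglerighteq\gamma^{(c)}$ for all $c$. Hence $v$ has type $\bg$.

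By the Perron--Frobenius theorem, the smallest eigenvalue of $\Lap$ on $M_\bg$ is simple and has a positive eigenvector. Simplicity places this eigenvector in a single isotypic component. It is not orthogonal to $v$, so that component has type $\bg$.
\end{proof}

\subsection{Moving Boxes Between Two Columns}

Define the \emph{height} of a column with color $c$ and $a$ boxes to be $h=r(a-1)+c$. Its boxes contribute to the entries $h,h-r,\dots,c$ of the interlaced sequence. We allow empty columns of every color; their heights are $1-r,\dots,0$.

\begin{proposition}\label{Pr:two}
Suppose that $\bn$ is obtained from $\bg$ by moving boxes from one column to another, in such a way that the absolute difference of the two heights strictly decreases. Then $\tl_\bn<\tl_\bg$.
\end{proposition}

Here the two columns keep their colors, and the columns of each color are sorted afterwards. The proof uses a trace formula on the space $U$ spanned by the words of length $k$ in two letters $\mathsf x,\mathsf y$. Let $U_m$ be spanned by the words with $\#\mathsf x-\#\mathsf y=m$. Let $e_i$ annihilate a word whose letters in positions $i,i+1$ are equal, and send any other word to the sum of itself and its swap in those positions. Let $f$ be the projection onto the words that begin with $\mathsf x$. These operators preserve each $U_m$.

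\begin{lemma}\label{Le:loops}
For any product $g$ of the operators $1,e_1,\dots,e_{k-1},f$, there are integers $C,j\ge0$ and $d\in\{0,1\}$ such that
\[
\sum_m\tr_{U_m}(g)\,z^m=C\,z^d\,(z+z^{-1})^j .
\]
If $f$ is not a factor of $g$, then $d=0$.
\end{lemma}

\begin{proof}
Draw $k$ vertical strands and stack the factors of $g$. Draw $e_i$ as a cap and a cup on strands $i,i+1$, and draw $f$ as a mark on the leftmost strand. Gluing the top to the bottom gives disjoint simple closed curves on a cylinder. Read $\mathsf x$ as an upward arrow and $\mathsf y$ as a downward arrow. The nonzero terms in the trace of $g$ correspond to the orientations of the curves that point upward at every mark. Each term equals $1$, and its value of $m$ is the sum of the winding numbers of the curves.

Contractible curves have winding number $0$, so together they contribute a constant $C$. Every other curve has winding number $\pm1$, and contributes $z+z^{-1}$ if it is unmarked. Such a curve separates the two ends of the cylinder, and its winding number is $+1$ exactly when the left end lies on its left. A horizontal ray from a mark to the left end meets no curve. Hence only the leftmost noncontractible curve can be marked, and if it is marked, it contributes $z$.
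\end{proof}

\begin{proof}[Proof of Prop.~\ref{Pr:two}]
Let the two columns have letters $\mathsf x,\mathsf y$, colors $c_{\mathsf x}\le c_{\mathsf y}$, and $k$ boxes in total. Let $m$ and $m'$ be the values of $\#\mathsf x-\#\mathsf y$ for $\bg$ and $\bn$. Put $\tau=(c_{\mathsf y}-c_{\mathsf x})/r\in[0,1)$. The two height differences are $r(m-\tau)$ and $r(m'-\tau)$, so the hypothesis is
\[
|m'-\tau|<|m-\tau| .
\]
The midpoint $(m+m')/2$ is an integer. If $\tau>0$, it follows that $|m'-d|\le|m-d|$ for both $d=0$ and $d=1$.

The \emph{pattern} of a word is obtained by replacing each $\mathsf x$ and $\mathsf y$ with $*$. A word is determined by its pattern and its subword in $\mathsf x,\mathsf y$. So if $R$ is the span of the patterns, then $M_\bg=R\otimes U_m$ and $M_\bn=R\otimes U_{m'}$. On $R\otimes U$, the operator \eqref{Eq:B} has the form
\begin{equation}\label{Eq:split}
B=B_0\otimes1+\sum_{l=1}^{k-1}B_l\otimes e_l+B_*\otimes f
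\end{equation}
with nonnegative matrices $B_0,B_l,B_*$. Indeed, $1+s_i$ acts as $e_l$ when positions $i,i+1$ hold the $l$th and $(l+1)$st stars, and otherwise it acts on the pattern alone. The boundary term acts as $(\epsilon_r-\epsilon_{c_{\mathsf y}})+(\epsilon_{c_{\mathsf y}}-\epsilon_{c_{\mathsf x}})f$ when the pattern begins with a star, and otherwise as a nonnegative scalar. In particular, $B_*=0$ if $\tau=0$.

Expanding the $N$th power of \eqref{Eq:split} gives
\begin{equation}\label{Eq:traces}
\tr_{M_\bn}(B^N)-\tr_{M_\bg}(B^N)=\sum_g\tr(B_g)\,\bigl(\tr_{U_{m'}}(g)-\tr_{U_m}(g)\bigr).
\end{equation}
Here $g$ runs over sequences of $N$ factors, and $B_g$ is the corresponding product of the matrices $B_0,B_l,B_*$. Binomial coefficients decrease away from their center, so Lem.~\ref{Le:loops} shows that every term on the right is nonnegative.

To obtain a strict inequality, we find a product $g_0$ that vanishes on $U_m$ but not on $U_{m'}$. The product $e_{|m'|+1}e_{|m'|+3}\cdots e_{k-1}$ annihilates exactly those words whose last $k-|m'|$ letters do not form consecutive unequal pairs. If $|m'|<|m|$, we take this product as $g_0$. The only other case is $\tau>0$ and $m'=-m>0$. In that case the surviving words of $U_m$ begin with $\mathsf y$ and those of $U_{m'}$ begin with $\mathsf x$, so we multiply the product by $f$. In both cases $B_{g_0}\ne0$, as one sees from the pattern whose first $k$ entries are stars.

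Let $\rho$ and $\rho'$ be the largest eigenvalues of $B$ on $M_\bg$ and $M_\bn$, and let $\psi$ be the positive unit eigenvector for $\rho'$. Suppose that $g_0$ has $N_0$ factors. Keeping only the sequences that begin with $g_0$ bounds \eqref{Eq:traces} from below by
\[
\tr_{M_\bn}\bigl((B_{g_0}\otimes g_0)B^{N-N_0}\bigr)=(\eta+o(1))\,\rho'^{\,N},
\qquad \eta=\rho'^{\,-N_0}\langle\psi,(B_{g_0}\otimes g_0)\psi\rangle>0 .
\]
The two traces on the left of \eqref{Eq:traces} are $(1+o(1))\rho'^{\,N}$ and $(1+o(1))\rho^N$. Therefore $\limsup_N(\rho/\rho')^N\le1-\eta$, and so $\rho<\rho'$. By Lem.~\ref{Le:words} and \eqref{Eq:B}, $\tl_\bn<\tl_\bg$.
\end{proof}

\subsection{Generating the Order}

\begin{lemma}\label{Le:generate}
If $\bn\trianglerighteq\bg$ and $\bn\ne\bg$, then some move of the kind in Prop.~\ref{Pr:two} takes $\bg$ to a shape $\bg'\ne\bg$ with $\bn\trianglerighteq\bg'\trianglerighteq\bg$.
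\end{lemma}

\begin{proof}
We adapt the usual rectangle argument for Bruhat orders. Put $D_k=\sum_{i\le k}(\hat\nu_i-\hat\gamma_i)\ge0$, which vanishes for $k\le0$ and for large $k$. For $k\ge1$, the number of columns of $\bg$ of height $k$ is $\hat\gamma_k-\hat\gamma_{k+r}$. Subtracting the corresponding nonnegative number for $\bn$ gives
\begin{equation}\label{Eq:count}
\#\{\text{columns of }\bg\text{ of height }k\}\ge D_{k+r}-D_{k+r-1}-D_k+D_{k-1}.
\end{equation}
Let $p$ be the first index with $D_p>0$. Then $\bg$ has a column of height $p-r$. This follows from \eqref{Eq:count} if $p>r$, and we use an empty column otherwise.

Write $\Delta(i,l)=D_{p+ir+l}$. Choose a maximal integer rectangle $[0,i_1)\times[0,l_1)$, with $i_1,l_1\ge1$, on which $\Delta>0$. By maximality, $\Delta(i_0,l_1)=\Delta(i_1,l_0)=0$ for some $0\le i_0<i_1$ and $0\le l_0<l_1$. Sum the right side of \eqref{Eq:count} at $k=p+(i-1)r+l$ over $i_0<i\le i_1$ and $l_0<l\le l_1$. The sum telescopes to $\Delta(i_1,l_1)+\Delta(i_0,l_0)>0$. Hence $\bg$ has a column of height
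\[
h=p+(i-1)r+l,\qquad\text{where } i,l\ge1\text{ and }\Delta>0\text{ on }[0,i)\times[0,l).
\]
If $l>r$, then this rectangle covers all indices $p,\dots,h-1$, and we may replace $(i,l)$ by $(i+1,l-r)$. So we may assume that $l\le r$.

The column of height $h$ has at least $i$ boxes. Move $i$ of them to the column of height $p-r$. For each $0\le i'<i$, one unit of the interlaced sequence moves from entry $p+i'r+l$ to entry $p+i'r$. Since $l\le r$, the partial sums increase by exactly one at the indices of the rectangle, where $D\ge1$, and they do not change elsewhere. The difference of the two heights changes from $ir+l$ to $l-ir$, which is smaller in absolute value.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{Th:colored}]
If $\bn\trianglerighteq\bg$, then finitely many applications of Lem.~\ref{Le:generate} lead from $\bg$ to $\bn$. Each one strictly lowers the frequency, by Prop.~\ref{Pr:two}.

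Otherwise, let $k$ be the first index with $\sum_{i\le k}\hat\nu_i<\sum_{i\le k}\hat\gamma_i$. Then $\hat\gamma_k>0$. Write $k=rj+c$ with $1\le c\le r$. Starting from the first position, mark off $j+1$ consecutive blocks of positions. The first block has size $\gamma^{(1)}_{j+1}+\dots+\gamma^{(c)}_{j+1}>0$, and the others have sizes $\gamma^{(1)}_i+\dots+\gamma^{(r)}_i$ for $i=1,\dots,j$. Their total size is $\sum_{i\le k}\hat\gamma_i$.

Set $w_i=1$ if positions $i,i+1$ lie in one block, and $w_i=0$ otherwise. Set $\epsilon_1=\dots=\epsilon_c=0$, and set the remaining $\epsilon$'s equal to $1$. The resulting $\Lap$ is a sum of positive semidefinite terms. Its kernel on a word module consists of the vectors that are fixed by the $s_i$ inside blocks and annihilated by $E_{c+1},\dots,E_r$. This kernel is nonzero exactly when some word has no repeated letter within a block and has only colors $\le c$ in the first block.

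Such a word exists for $\bg$: fill the blocks with the corresponding rows. In any such word, a letter appears at most $j+1$ times in the blocks if its color is at most $c$, and at most $j$ times otherwise. So the letters of $\bn$ can fill at most $\sum_{i\le k}\hat\nu_i$ of these positions, which is too few. The smallest eigenvalue is therefore zero on $M_\bg$ and positive on $M_\bn$. This strict inequality persists for nearby parameters that satisfy \eqref{Eq:colored}, and Lem.~\ref{Le:words} then gives $\tl_\bg<\tl_\bn$.
\end{proof}

\begin{remark}
For $r\ge3$, an undirected Cayley graph gives conjugate characters of $\mathbb Z_r$ the same value of $\epsilon_c$. By continuity, $\bn\trianglerighteq\bg$ still implies $\tl_\bn\le\tl_\bg$, however these ties are broken.
\end{remark}

\section{Interpretation of the Frequency Order}\label{Se:interpretation}

In this section $W$ is a finite Coxeter group and $q=1$.

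\subsection{The Spectral Gap}

\emph{Which nonconstant signals are the smoothest?}

\begin{corollary}\label{Co:gap}
If $W$ is irreducible, then for every admissible Laplacian, the reflection representation is smoother than every other nontrivial irreducible representation.
\end{corollary}

\begin{proof}
If $s,s'\in S$ do not commute, then $b_s$ occurs in $b_sb_{s'}b_s$. So $S$ lies in a single cell, which is the greatest cell other than $\{1\}$. Multiplication by $w_\circ$ reverses the order on cells \cite{KL}, so there is a least cell $c$ other than $\{w_\circ\}$. By Thm.~\ref{Th:coxeter}, $\chi_c$ is the unique smoothest nontrivial type for all weights. Kassabov's theorem for equal weights on $S$ \cite[Thm.~6.1]{Kas} identifies it as the reflection representation.
\end{proof}

If $x$ is the longest element of a standard parabolic subgroup, then $b_x$ is the sum of the elements of that subgroup. So Thm.~\ref{Th:coxeter} and Cor.~\ref{Co:gap} also apply to graphs in which a voter may reshuffle a whole interval of ranking positions.

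\subsection{Bases for Low-Frequency Signals}

\emph{Does a frequency cutoff select a space with a natural basis?} Given $\theta\ge0$, Thm.~\ref{Th:coxeter}(b) shows that the cells with $\tl_{\chi_c}\le\theta$ form a lower set. The elements $b_x$ in these cells therefore span an ideal, and we obtain the following.

\begin{corollary}
The sum of the isotypic components of all families that contain a frequency at most $\theta$ is spanned by a subset of the Kazhdan--Lusztig basis.
\end{corollary}

Each $b_x$ is a nonnegative signal supported on a Bruhat interval, and it does not depend on the edge weights.

\subsection{Sign Patterns}

\emph{What does the smoothest signal of a given type look like?} Let $W'$ be any subgroup of $W$ generated by reflections, and let $p$ be the product of its positive roots, viewed as a polynomial. The translates of $p$ span an irreducible representation $\chi$ of $W$, called a Macdonald representation \cite{Mac}, \cite[Sec.~5.2]{GP}. Fix a point $\omega$ in the open fundamental chamber of $W$.

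\begin{proposition}\label{Pr:sign}
Let $\Lap=\sum_{s\in S}a_s(1-s)$ with all $a_s>0$. There is an eigenvector of type $\chi$ and eigenvalue $\tl_\chi$ whose sign at each $x\in W$ is the sign of $p(x\omega)$.
\end{proposition}

\begin{proof}
Consider the signals with $F(yx)=\operatorname{sign}(y)F(x)$ for all $y\in W'$. They are determined by their values on the set $\mathcal D$ of those $x$ for which $x\omega$ lies in the fundamental chamber of $W'$. That chamber is convex, so $\mathcal D$ is connected in the Cayley graph. If $x\in\mathcal D$ and $xs\notin\mathcal D$, then $xsx^{-1}\in W'$ and $F(xs)=-F(x)$. So $\Lap$ acts on these signals by an irreducible matrix with nonpositive off-diagonal entries. Its smallest eigenvalue is simple, with an eigenvector that is positive on $\mathcal D$. The signal $x\mapsto p(x\omega)$ lies in the same space, is positive on $\mathcal D$, and has type $\chi$. We conclude as in Lem.~\ref{Le:words}.
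\end{proof}

For rankings, split the candidates into groups whose sizes are the column lengths of $\gamma$. The shape $\gamma$ then has a smoothest signal that changes sign exactly when two candidates in the same group pass each other.

\section{Related Work, Revisited}\label{Se:revisited}

\subsection{Lieb--Mattis Arguments}
The classical proofs realize each type as the ground state of an induced module that also contains the competing types. Lem.~\ref{Le:words} is of this kind, and by itself it only compares shapes with the same number of boxes of each color. Prop.~\ref{Pr:two} moves boxes between colors. Its loop expansion is of the kind used by Aizenman and Nachtergaele \cite{AN}, and its marked diagrams are those of the blob algebra of Martin and Saleur \cite{MS}. Testing necessity on disconnected graphs follows Alon \cite{Alon}. Thm.~\ref{Th:cells} needs neither an induced module nor an induction on rank, which is why it reaches the exceptional groups without any computation.

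\subsection{Orbit Closures}
For $r=2$, Achar and Henderson \cite{AH} showed that the order $\trianglerighteq$ describes the inclusions of orbit closures in the enhanced nilpotent cone and in Kato's exotic nilpotent cone \cite{Kato}. Thm.~\ref{Th:colored} thus characterizes these inclusions by Laplacian eigenvalues on the graph of signed rankings. The case $r=1$ does the same for the ordinary nilpotent cone of $\mathfrak{gl}_n$.

\section{Extensions and Future Directions}\label{Se:future}

\subsection{Diagram Algebras and Incomplete Rankings}
Thm.~\ref{Th:cells} applies to the rook monoid algebra, and to the Brauer and partition algebras at any positive parameter for which they are semisimple. The diagrams form a positive basis, and the cells are indexed by the number of propagating blocks. For incomplete rankings, Thm.~\ref{Th:colored} gives more. Let $\pi$ be the idempotent of the rook monoid that erases the first position. On the irreducible representation indexed by $\alpha\vdash k\le n$, the operator $w_0(1-\pi)+\sum_iw_i(1-s_i)$ acts as \eqref{Eq:colored} does on $V_{([n-k],\alpha)}$, with $\epsilon_1=0$ and $\epsilon_2=w_0$. These types are therefore ordered by dominance of the sequences $(n-k,\alpha_1,\alpha_2,\dots)$.

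\subsection{Nonspecial Types in Other Weyl Groups}
For type $D$ and the exceptional Weyl groups of rank at least four, we have not determined all the comparisons that involve nonspecial types. Our results suggest that the Springer representations attached to trivial local systems are ordered by the closure order on all unipotent classes, special or not. We leave this as an open question.

\begin{thebibliography}{99}\small
\bibitem{AH} Achar, P.N., Henderson, A.: Orbit closures in the enhanced nilpotent cone. Adv. Math. 219, 27--62 (2008)
\bibitem{AN} Aizenman, M., Nachtergaele, B.: Geometric aspects of quantum spin states. Comm. Math. Phys. 164, 17--63 (1994)
\bibitem{Alon} Alon, G.: Spectral comparison on Specht modules and mixing of the interchange process. arXiv:2610.22151 (2026)
\bibitem{AK} Alon, G., Kozma, G.: Ordering the representations of $S_n$ using the interchange process. Canad. Math. Bull. 56, 13--30 (2013)
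\bibitem{CLR} Caputo, P., Liggett, T.M., Richthammer, T.: Proof of Aldous' spectral gap conjecture. J. Amer. Math. Soc. 23, 831--851 (2010)
\bibitem{CDHS} Chen, Y., DeJong, J., Halverson, T., Shuman, D.I: Signal processing on the permutahedron: tight spectral frames for ranked data analysis. arXiv:2103.04150 (2021)
\bibitem{DGLM} Decamp, J., Gong, J., Loh, H., Miniatura, C.: A universal graph description for one-dimensional exchange models. arXiv:2006.00798 (2020)
\bibitem{DR} Diaconis, P., Ram, A.: Analysis of systematic scan Metropolis algorithms using Iwahori--Hecke algebra techniques. Michigan Math. J. 48, 157--190 (2000)
\bibitem{EW} Edelman, P.H., White, D.: Codes, transforms and the spectrum of the symmetric group. Pacific J. Math. 143, 47--67 (1990)
\bibitem{EWi} Elias, B., Williamson, G.: The Hodge theory of Soergel bimodules. Ann. of Math. 180, 1089--1136 (2014)
\bibitem{FN} Ferydouni, R., Nachtergaele, B.: On the spectrum of some Temperley--Lieb spin chains. arXiv:2609.38074 (2026)
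\bibitem{Geck} Geck, M.: On the Kazhdan--Lusztig order on cells and families. Comment. Math. Helv. 87, 905--927 (2012)
\bibitem{GP} Geck, M., Pfeiffer, G.: Characters of Finite Coxeter Groups and Iwahori--Hecke Algebras. Oxford University Press (2000)
\bibitem{Hak} Hakobyan, T.: The ordering of energy levels for $SU(n)$ symmetric antiferromagnetic chains. Nuclear Phys. B 699, 575--594 (2004)
\bibitem{IP} Ivrissimtzis, I., Peyerimhoff, N.: Spectral representations of vertex transitive graphs, Archimedean solids and finite Coxeter groups. arXiv:1106.2509 (2011)
\bibitem{Kas} Kassabov, M.: Subspace arrangements and property T. arXiv:0911.1983 (2009)
\bibitem{Kato} Kato, S.: An exotic Deligne--Langlands correspondence for symplectic groups. Duke Math. J. 148, 305--371 (2009)
\bibitem{KL} Kazhdan, D., Lusztig, G.: Representations of Coxeter groups and Hecke algebras. Invent. Math. 53, 165--184 (1979)
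\bibitem{KM} Kildetoft, T., Mazorchuk, V.: Special modules over positively based algebras. Doc. Math. 21, 1171--1192 (2016)
\bibitem{LM} Lieb, E., Mattis, D.: Theory of ferromagnetism and the ordering of electronic energy levels. Phys. Rev. 125, 164--172 (1962)
\bibitem{Lus} Lusztig, G.: Special representations of Weyl groups: a positivity property. Adv. Math. 327, 161--172 (2018)
\bibitem{Mac} Macdonald, I.G.: Some irreducible representations of Weyl groups. Bull. London Math. Soc. 4, 148--150 (1972)
\bibitem{MS} Martin, P., Saleur, H.: The blob algebra and the periodic Temperley--Lieb algebra. Lett. Math. Phys. 30, 189--206 (1994)
\bibitem{NSS} Nachtergaele, B., Spitzer, W., Starr, S.: Ferromagnetic ordering of energy levels. J. Stat. Phys. 116, 719--738 (2004)
\bibitem{Sagan} Sagan, B.E.: The Symmetric Group, 2nd edn. Springer (2001)
\end{thebibliography}

\end{document}
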